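# Lower bounds with sharp exponents for weighted estimators of the multivariate Pickands dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a $p$-variate extreme value distribution with known margins, Zhang, Wells and Peng [J. Multivariate Anal. 99 (2008) 577–588] estimate the logarithm of the Pickands dependence function by a weighted average of $p$ basic estimators. We determine how much the weighting can gain. If the best basic estimator has asymptotic variance $v$, then every weighted estimator has asymptotic variance at least $c_pv^{\kappa}$, where $\kappa$ is an explicit integer or half-integer close to $\log_2(p+1)$. For nonnegative weights the exponent is $3/2$. The bounds hold for all dependence functions, and examples show that both exponents are best possible in every dimension. The same argument proves a conjecture of Gudendorf and Segers on the nonsingularity of the matrix that defines the optimal weights. We also show that the optimally weighted estimator is locally asymptotically minimax among all estimators that use only ratios of the standardized components.

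*AMS subject classification:* 62G32; 62G05; 62H20

*Keywords:* Dependence function; Lower bound; Multivariate extreme value distribution; Optimal weights; Poisson process

## 1. Introduction

Let $(X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, be a random sample from an extreme value distribution with known margins $F_1,\dots,F_p$, and put $Y_{ij}=-\log F_j(X_{ij})$. A generic row $Y$ satisfies
$$P(Y>y)=e^{-\ell(y)},\qquad \ell(y)=|y|\,A(y/|y|),\qquad |y|=y_1+\dots+y_p .$$
The function $A$, defined on the unit simplex, is the dependence function of Pickands [12].

Zhang et al. [16] extended the bivariate estimator of Capéraà et al. [2] to all $p$. They built one estimator $\hat A_j$ for each component, took a geometric mean with nonnegative weights, and proved consistency and asymptotic normality. In their Remark 3 they gave a linear system for the weights that minimize the asymptotic variance. This system does not constrain the signs of the weights.

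Gudendorf and Segers [8] simplified the estimator and showed that the optimal weights can be estimated by least squares, provided that a certain covariance matrix is nonsingular. For $p=2$, this fails only under complete dependence (Segers [14]). They conjectured [8, Remark 3.3] that in general it fails only when two components are completely dependent. For other estimators and comparisons of their variances, see Genest and Segers [6], Bücher et al. [1] and Peng et al. [11].

In this paper we ask how small the optimal variance can be, given the variance of the best single $\hat A_j$. We know of no earlier lower bound for $p>2$, even one showing that weighting cannot remove the variance entirely. We find that the answer is a power law, whose exponent increases by $1/2$ whenever $p+1$ reaches one of the numbers $4,6,8,12,16,24,\dots$. The conjecture in [8] follows in a quantitative form.

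These thresholds have a combinatorial source. A nonzero $m$-dimensional array with vanishing line sums has either exactly $2^m$ nonzero entries or at least $3\cdot2^{m-1}$. Facts of this kind are known for null designs and Latin bitrades; see Frankl and Pach [5] and Potapov [13]. Our main task is to turn them into variance bounds that are uniform over all distributions and all weights.

Section 2 recalls the estimators and states the results. Section 3 describes the extremal examples, and Section 4 works out the trivariate one. The theorems are proved in the Appendix.

## 2. The weighted estimators and the main results

Fix $s=(s_1,\dots,s_p)$ in the unit simplex. The estimator $\hat A_j(s)$ of [16] is a functional of the empirical distribution of the auxiliary variables
$$Z_{ij}(s)=\frac{\min_{l\ne j}Y_{il}/s_l}{Y_{ij}/(1-s_j)+\min_{l\ne j}Y_{il}/s_l},\qquad i=1,\dots,n .$$
It is shown in [8] that
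$$\log\hat A_j(s)=\frac1n\sum_{i=1}^n\max_{l}\log\frac{s_lY_{ij}}{Y_{il}} .$$
For real weights with $\sum_j\lambda_j=1$, put $\log\hat A_\lambda=\sum_j\lambda_j\log\hat A_j$. Define
$$G_j=-\log Y_j\quad(1\le j\le p),\qquad G_0=\max_j(G_j+\log s_j)-\log A(s).$$
The vector $(G_0,\dots,G_p)$ has an extreme value distribution with standard Gumbel margins. Hence $\log\hat A_\lambda(s)$ is unbiased for $\log A(s)$, with variance $\sigma^2(\lambda)/n$, where
$$\sigma^2(\lambda)=\operatorname{Var}\Big(G_0-\sum_{j=1}^p\lambda_jG_j\Big).$$
The same variance formula holds for the extension in [8] to arbitrary $\lambda\in\mathbb R^p$.

We compare three quantities:

- $\sigma^2_{\min}=\min_j\operatorname{Var}(G_0-G_j)$, which corresponds to the best single $\hat A_j$;
- $\sigma^2_+$, the minimum of $\sigma^2(\lambda)$ over nonnegative weights with sum one;
- $\sigma^2_{\rm opt}$, the minimum over real weights with sum one.

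Clearly $\sigma^2_{\rm opt}\le\sigma_+^2\le\sigma^2_{\min}$. For an integer $N\ge2$ and $k=\lfloor\log_2N\rfloor$, let
$$\kappa(N)=\begin{cases}k,&2^k\le N<3\cdot2^{k-1},\\ k+\tfrac12,&3\cdot2^{k-1}\le N<2^{k+1}.\end{cases}$$
We write $\asymp$ when the ratio of two quantities stays between positive constants as $\varepsilon\downarrow0$.

**Theorem 1.** *For each $p\ge2$ there is $c_p>0$ such that, for every dependence function $A$ and every $s$,*
$$\sigma^2_{\rm opt}\ \ge\ \inf_{\lambda\in\mathbb R^p}\sigma^2(\lambda)\ \ge\ c_p\,(\sigma^2_{\min})^{\kappa(p+1)},\qquad\quad \sigma_+^2\ \ge\ c_p\,(\sigma^2_{\min})^{3/2}. \tag{2.1}$$
*Neither exponent can be decreased. More precisely, fix $s$ with $s_1=s_2>s_j$ for all $j\ge3$. There is a family of dependence functions with $\sigma^2_{\min}\asymp\varepsilon$ and $\sigma^2_{\rm opt}\asymp\varepsilon^{\kappa(p+1)}$, and a family with $\sigma^2_{\min}\asymp\varepsilon$ and $\sigma_+^2\asymp\varepsilon^{3/2}$.*

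The first values of the exponent are as follows.

| $p$ | 2 | 3–4 | 5–6 | 7–10 | 11–14 | 15–22 |
|---|---|---|---|---|---|---|
| $\kappa(p+1)$ | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 |

**Theorem 2.** *Let $\Sigma$ be the covariance matrix of $(G_1,\dots,G_p)$ and let $d=\min_{1\le j<l\le p}\operatorname{Var}(G_j-G_l)$. For every $A$, the smallest eigenvalue of $\Sigma$ is at least $c_p\,d^{\kappa(p)}$, and this exponent cannot be decreased. In particular, $\Sigma$ is nonsingular if and only if no bivariate margin is comonotone.*

Call an estimator *ratio-based* if it depends on the sample only through the ratios $Y_{ij}/Y_{il}$. This class contains every estimator built from the variables $Z_{ij}(\cdot)$, including $\hat A_\lambda$ with weights estimated from them.

**Theorem 3.** *For every dependence function $A_0$ and every $s$,*
$$\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\|A-A_0\|_\infty\le r}n\,E_A\{T_n-\log A(s)\}^2=\sigma^2_{\rm opt},$$
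*where $T_n$ ranges over ratio-based estimators and $\sigma^2_{\rm opt}$ is evaluated at $A_0$.*

**Remark 1.** The last assertion of Theorem 2 is the conjecture in [8]. It also shows that the linear system in [16, Remark 3] has a unique solution exactly when no two components are comonotone.

**Remark 2.** For $p\ge3$ we have $\kappa(p+1)\ge2$, so $\sigma_+^2/\sigma^2_{\rm opt}$ is unbounded by Theorem 1. The requirement of nonnegative weights in [16] can therefore cost an arbitrarily large factor in variance.

**Remark 3.** Theorem 3 extends the first bound in (2.1) to all ratio-based estimators, in the local minimax sense. We claim no such bound for arbitrary functions of the sample. We have not tried to optimize the constants $c_p$.

## 3. The extremal examples

Let $W_0,W_0',W_1,W_2,\dots$ be independent unit Fréchet variables, let $k\ge1$, and let $\varepsilon>0$ be small.

**Example 1** ($N=2^k$). Put $\varepsilon_1=\max(k-1,1)\,\varepsilon$ and $\varepsilon_i=\varepsilon$ for $i\ge2$. For $S\subset\{1,\dots,k\}$, define
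$$U_S=W_0\vee\max_{i\in S}\varepsilon_iW_i,\qquad a_S=(-1)^{|S|}.$$

**Example 2** ($N=3\cdot2^{k-1}$). Put $b=1+(k-1)\varepsilon$. For $S\subset\{1,\dots,k-1\}$ and $u\in\{-1,0,1\}$, define
$$U_{u,S}=W_0\vee be^{u\sqrt\varepsilon}\,W_0'\vee\max_{i\in S}\varepsilon W_i,\qquad a_{0,S}=(-1)^{|S|},\qquad a_{\pm1,S}=-\tfrac12(-1)^{|S|}.$$

Each example consists of $N$ jointly max-stable variables $U_j$ and coefficients $a_j$ with sum zero. We show in the Appendix that
$$\operatorname{Var}(\log U_j-\log U_l)\asymp\varepsilon\quad(j\ne l),\qquad \operatorname{Var}\Big(\sum_ja_j\log U_j\Big)=O(\varepsilon^{\kappa(N)}). \tag{3.1}$$

In each example, one variable is the maximum of multiples of two others. In Example 1 with $k\ge2$, and in Example 2 with $S=\{1,\dots,k-1\}$, respectively,
$$U_{\{1,\dots,k\}}=U_{\{1\}}\vee U_{\{2,\dots,k\}},\qquad U_{0,S}=U_{-1,S}\vee e^{-\sqrt\varepsilon}\,U_{1,S}. \tag{3.2}$$
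In both identities the two terms on the right have the same Fréchet scale. The variable on the left will play the role of $e^{G_0}$.

## 4. An application to a trivariate shock model

For $k=2$, Example 1 gives the Marshall–Olkin model
$$X_1=W_0\vee\varepsilon W_1,\qquad X_2=W_0\vee\varepsilon W_2,\qquad X_3=W_0 .$$
Take $s_1=s_2\ge(1+\varepsilon)s_3$ and put $D_j=\log_+(\varepsilon W_j/W_0)$. For weights with sum one,
$$\sigma^2(\lambda)=\operatorname{Var}\{(1-\lambda_1)D_1+(1-\lambda_2)D_2-D_1\wedge D_2\}.$$
For $x\ge0$ and $y=\varepsilon e^{-x}$,
$$P(D_j>x)=\frac y{1+y},\qquad P(D_1\wedge D_2>x)=\frac{2y^2}{(1+y)(1+2y)} ,$$
and $E(D_1D_2)\le2\varepsilon^2$. For bounded weights, therefore, $\sigma^2(\lambda)=2\varepsilon\{(1-\lambda_1)^2+(1-\lambda_2)^2\}+O(\varepsilon^2)$. As $\varepsilon\downarrow0$ we obtain
$$\sigma^2_{\min}\sim2\varepsilon,\qquad\sigma_+^2\sim\varepsilon,\qquad\sigma^2(1,1,-1)\sim\varepsilon^2 .$$
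Nonnegative weights gain only a factor of two here, whereas $\hat A_1\hat A_2/\hat A_3$ gains a factor of order $1/\varepsilon$. By Theorem 1, no model in dimension three or four permits a gain of larger order than $1/\sigma^2_{\min}$.

## Appendix A

Until the proof of Theorem 3, the constants $c,C>0$ and those implied by $O(\cdot)$ depend only on $N$. We write $[m]=\{1,\dots,m\}$, $\mathbf 1=(1,\dots,1)$ and $a(B)=\sum_{j\in B}a_j$.

We use the Mecke equation [10, Theorem 4.4]. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ and measurable $\phi\ge0$,
$$E\sum\phi(z_1,\dots,z_m;\Pi\setminus\{z_1,\dots,z_m\})=\int E\,\phi(z_1,\dots,z_m;\Pi)\,d\mu^{\otimes m},$$
where the sum runs over $m$-tuples of distinct points of $\Pi$.

The lower bounds in Theorems 1 and 2 come from the following result.

**Proposition 1.** *Let $(G_1,\dots,G_N)$ have an extreme value distribution with standard Gumbel margins, and put $\delta=\min_{j\ne1}\operatorname{Var}(G_1-G_j)$. For all $a\in\mathbb R^N$,*
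$$\operatorname{Var}\Big(\sum_ja_jG_j\Big)\ge c\,a_1^2\,\delta^{\kappa(N)} .$$
*If $a_1=1$, $a_j\le0$ for $j\ne1$, and $\sum_ja_j=0$, the bound also holds with exponent $3/2$.*

We first prove two deterministic lemmas. A line sum of an array is a sum over one index with the other indices fixed.

**Lemma 1.** *A nonzero real array on a product of $m$ finite sets whose line sums all vanish has at least $2^m$ nonzero entries. If it has fewer than $3\cdot2^{m-1}$, then it is a multiple of $\bigotimes_{i=1}^m(1_{x_i}-1_{y_i})$ for some indices $x_i\ne y_i$.*

**Proof.** The case $m=1$ is clear. For $m>1$, fix the last index. The resulting slices have vanishing line sums and add up to zero. At least two are nonzero, and by induction each nonzero slice has at least $2^{m-1}$ nonzero entries. If the total is below $3\cdot2^{m-1}$, exactly two slices are nonzero. They are opposite, so each has fewer than $3\cdot2^{m-2}$ nonzero entries, and induction applies. □

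Let $1\le m\le N$, and let $\tau_{ij}\in(-\infty,\infty]$, $i\in[m]$, $j\in[N]$, be given thresholds. For $I\subset[m]$ put
$$S_I(t)=\sum_ja_j1\{\tau_{ij}\le t_i\text{ for all }i\in I\},\qquad R_I(t)=\sum_ja_j\min_{i\in I}(t_i-\tau_{ij})_+ ,$$
where $R_I$ is defined only for $I\ne\emptyset$. Then
$$R_I(t+u'\mathbf 1)-R_I(t+u\mathbf 1)=\int_u^{u'}S_I(t+v\mathbf 1)\,dv. \tag{A.1}$$

**Lemma 2.** *Let $h_1,\dots,h_m\in(0,1]$ and $h=\min_ih_i$. Suppose that no $\tau_{ij}$ lies in $(0,h_i)$, and let $b$ be the constant value of $S_{[m]}$ on $Q=\prod_i(0,h_i)$. Put*
$$M_\emptyset=\Big(\sum_ja_j\Big)^2,\qquad M_I=\frac1{\prod_{i\in I}h_i}\int_{[-3,3]^I}R_I^2\,dt\quad(I\neq\emptyset).$$

(i) *We have $b^2h^2\le CM_{[m]}$.*

(ii) *If $N<3\cdot2^{m-1}$, then $b^2h^2\le C\big(hM_{[m]}+\sum_{I\ne[m]}M_I\big)$.*

**Proof.** Let $0<\zeta\le1$, and consider an open box in $[-3,3]^I$ with centre $t$ and sides $\zeta h_i$. Then
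$$R_I(t)^2\le\zeta^{-m}M_I\qquad\text{if $R_I$ is affine on the box}, \tag{A.2}$$
$$S_I(t)^2h^2\le C\zeta^{-m-2}M_I\qquad\text{if $S_I$ is constant on the box}. \tag{A.3}$$
The first is Jensen's inequality. For the second, (A.1) gives $R_I(x+\frac12\zeta h\mathbf 1)-R_I(x)=\frac12\zeta hS_I(t)$ for all $x<t$ in the box; square and integrate. Applying (A.3) to $Q$ proves (i).

For (ii) we may assume $b=1$. It suffices to find $\eta=\eta(N)>0$ such that
$$M_I\le\eta^2h^2\ \text{ for all }I\ne[m] \tag{A.4}$$
implies $M_{[m]}\ge ch$. We show that under (A.4) the function $R_{[m]}$ increases while crossing $Q$ diagonally and cannot lose this increase elsewhere on the diagonal.

*Step 1: choice of points.* For $t\in\prod_i(h_i/3,2h_i/3)$, call the finite numbers $\tau_{ij}-t_i$, $j\in[N]$, the *events of axis $i$*. Call $t$ *generic* if any two events of different axes $i,i'$ are more than $2\zeta\max(h_i,h_{i'})$ apart. Call $u\in[-2,2]$ *clear* if, for each $i$, it is more than $\zeta h_i$ away from all events of axis $i$.

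Fix $\zeta=\zeta(N)<1/6$ so small that generic points fill at least half of $\prod_i(h_i/3,2h_i/3)$, and clear values always fill at least half of each of $[-2,-1]$ and $[1,2]$.

Let $t$ be generic. The values $0$ and $h/6$ are clear. So is any midpoint in $[-2,2]$ of two consecutive events of different axes. If $u$ is clear, every $R_I$ is affine on the box with centre $t+u\mathbf 1$ and sides $\zeta h_i$.

Let $J=[u,u']$ have clear endpoints. By (A.1)–(A.4), for all $I\ne[m]$, including $I=\emptyset$,
$$\int_JS_I(t+v\mathbf 1)\,dv=O(\eta h),\qquad S_I(t')=O(\eta)\ \text{ whenever all }t_i'\in\{t_i,t_i+u\}. \tag{A.5}$$

*Step 2: near monotonicity.* Suppose also that $J$ contains events of at most one axis, say axis $m$. We claim that, for small $\eta$,
$$\Delta:=\int_JS_{[m]}(t+v\mathbf 1)\,dv\ge-C\eta h. \tag{A.6}$$
Partition $[N]$ into $2^{m-1}$ *columns*
$$K_\sigma=\big\{j:\{i<m:\tau_{ij}\le t_i+u\}=\sigma\big\},\qquad\sigma\subset[m-1].$$
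Put $e_\sigma=(-1)^{m-1-|\sigma|}$, and let $\omega_j\le|J|$ be the length of $\{v\in J:\tau_{mj}\le t_m+v\}$. Inclusion–exclusion and the first part of (A.5) give
$$\Delta=e_\sigma\sum_{j\in K_\sigma}a_j\omega_j+O(\eta h),\qquad|J|\,a(K_\sigma)=O(\eta h). \tag{A.7}$$
If some column has at most one element, then $\Delta=O(\eta h)$. We may therefore assume that every column has at least two.

The quantities $S_I(t')$ in (A.5) are linear in $a$, with a $0$–$1$ matrix of bounded size. There are finitely many such matrices. Hence there is $a^\circ=a+O(\eta)$ for which all these quantities vanish.

Divide axis $m$ into levels by a cut at $t_m$, and each axis $i<m$ by cuts at $t_i$ and $t_i+u$. Sum $a_j^\circ$ over the points $(\tau_{1j},\dots,\tau_{mj})$ in each resulting cell. This gives an array with vanishing line sums and at most $N$ nonzero entries. Its total over the cells below $t$ is $b^\circ=1+O(\eta)$. By Lemma 1 the array equals $b^\circ\bigotimes_i(1_{x_i}-1_{y_i})$, where level $x_i$ is below $t_i$ and level $y_i$ is above it.

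Suppose that for some $i<m$ the cut $t_i+u$ does not separate $x_i$ from $y_i$. One side of this cut then contains at least $2^m$ indices $j$. The other side consists of $2^{m-2}$ columns, so it contains at least $2^{m-1}$ indices. This contradicts $N<3\cdot2^{m-1}$.

Thus every column contains two nonzero cells, one at level $x_m$ and one at level $y_m$. Since $N<3\cdot2^{m-1}$, some column $K_\sigma$ has exactly two elements $j,j'$, with $\tau_{mj}\le t_m<\tau_{mj'}$. Then $e_\sigma a_j=b^\circ+O(\eta)>0$ and $\omega_j\ge\omega_{j'}$. By (A.7),
$$\Delta=e_\sigma a_j(\omega_j-\omega_{j'})+e_\sigma a(K_\sigma)\omega_{j'}+O(\eta h)\ge-C\eta h ,$$
which proves (A.6).

*Step 3: integration.* Take clear $u_-\in[-2,-1]$ and $u_+\in[1,2]$. Cut $[u_-,u_+]$ at $0$, at $h/6$, and at the midpoints described in Step 1. There are at most $mN+3$ pieces, and (A.6) applies to each. On $[0,h/6]$ the integral equals $h/6$. For small $\eta$, therefore,
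$$R_{[m]}(t+u_+\mathbf 1)-R_{[m]}(t+u_-\mathbf 1)\ge h/12 .$$
It follows that $\int_{-2}^2R_{[m]}(t+u\mathbf 1)^2du\ge ch^2$ for every generic $t$. For each $x$, the set $\{u:x-u\mathbf 1\in Q\}$ has length at most $h$. Integrating over $t\in Q$ gives
$$h\int_{[-3,3]^m}R_{[m]}^2\,dx\ge ch^2\prod_ih_i ,$$
that is, $M_{[m]}\ge ch$. □

**Proof of Proposition 1.** We may assume $\delta>0$. Note that $\delta\le2\pi^2/3$.

By the spectral representation [3], there is a random vector $V\ge0$ with $EV_j=1$ and $\sum_jV_j=N$ such that we may take
$$G_j=\max_{(t,v)\in\Pi}(t+\log v_j),$$
where $\Pi$ is a Poisson process with intensity $\mu=e^{-t}dt\otimes\operatorname{Law}(V)$. For $z=(t,v)$, write $G\vee z$ for the vector obtained after adding $z$ to $\Pi$. Its $j$th component is $G_j+(t-\tau_j(v))_+$, where $\tau_j(v)=G_j-\log v_j$.

Put $f(g)=\sum_ja_j(g_j-EG_j)$, so that the variance to be bounded is $Ef(G)^2$. We write $E_V$ for expectation over independent copies of $V$ with $\Pi$ fixed.

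*Step 1: the variance controls the effect of added points.* Choose $c_0=c_0(N)$ and then $c_1=c_1(N)$ so that, with $D=\{(t,v):t\ge-c_0-\log N\}$, the event
$$\Omega=\{\max_j|G_j|\le c_0,\ \Pi(D)\le c_1\}$$
has probability at least $1/2$. Put $L_0=(\sum_ja_j)^2$. For $1\le m\le N$, put
$$L_m=E_V\int_{\mathbb R^m}R_{[m]}(t)^2e^{-t_1-\dots-t_m}\,dt,$$
where $R_{[m]}$ is formed with thresholds $\tau_{ij}=\tau_j(V^i)$ for independent copies $V^1,\dots,V^m$. We claim that
$$E(1_\Omega L_m)\le C\,Ef(G)^2,\qquad0\le m\le N. \tag{A.8}$$

Let $m\ge1$ and $z_i=(t_i,V^i)$. Expressing a minimum through maxima gives
$$R_{[m]}(t)=\sum_{I\subset[m]}(-1)^{|I|-1}f\Big(G\vee\bigvee_{i\in I}z_i\Big).$$
On $\Omega$, the left side vanishes unless all $z_i\in D$. By the Mecke equation,
$$E\Big[1_\Omega\int_{D^I}f\Big(G\vee\bigvee_{i\in I}z_i\Big)^2d\mu^{\otimes I}\Big]\le(c_1+m)^mEf(G)^2,$$
since a configuration contributes to the Mecke sum only if it has at most $c_1+m$ points in $D$. As $\mu(D)\le C$, this proves (A.8) for $m\ge1$.

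For $m=0$, let $K\le N$ be the number of points of $\Pi$ whose removal changes $G$. Let $T=\mu\{z:G\vee z\ne G\}\le\sum_je^{-G_j}$. Since $\int(t-\tau)_+e^{-t}dt=e^{-\tau}$, the Mecke equation gives
$$\sum_ja_j=E\int\{f(G\vee z)-f(G)\}\,\mu(dz)=E\{f(G)(K-T)\}.$$
The Cauchy–Schwarz inequality completes the proof of (A.8).

*Step 2: added points separate index $1$ from the others.* Apply the Mecke equation to the point attaining $G_1$. For $x>0$,
$$P(G_1-G_j>x)\le\int1\{v_1>e^xv_j\}\,P(G_j<t+\log v_1-x)\,\mu(dt,dv)=e^{-x}E(V_1;V_1>e^xV_j).$$
Multiply by $2x$ and integrate, using $\int_0^y2xe^{-x}dx\le C(1-e^{-y/2})^2$. Together with the symmetric bound, this gives
$$\delta\le CE(\sqrt{V_1}-\sqrt{V_j})^2,\qquad j\ne1 .$$

From now on fix a configuration in $\Omega$. Expanding the square and using $EV_1=EV_j=1$, we get
$$E_V\big(e^{-\tau_1(V)/2}-e^{-\tau_j(V)/2}\big)^2\ge e^{-(G_1+G_j)/2}E(\sqrt{V_1}-\sqrt{V_j})^2\ge c\delta. \tag{A.9}$$

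For a nonempty proper subset $B\subset[N]$, put $\alpha_B=\max_{j\in B}\tau_j(V)$ and $\beta_B=\min_{j\notin B}\tau_j(V)$. If $\alpha_B<\beta_B$, define
$$h_B=\min(\beta_B-\alpha_B,1),\qquad w_B=e^{-\alpha_B}h_B^2 .$$
Otherwise put $w_B=0$.

The interval between $\tau_1(V)$ and $\tau_j(V)$ splits into fewer than $N$ gaps $(\alpha_B,\beta_B)$. Each of these sets $B$ *separates* $1$ from $j$, meaning that it contains exactly one of them. For each gap, $e^{-\alpha_B/2}-e^{-\beta_B/2}\le\sqrt{w_B}$. By (A.9) there is therefore $c_2=c_2(N)>0$ such that, for each $j\ne1$, the family
$$\mathcal B=\{B:E_Vw_B\ge2c_2\delta\}$$
contains a set separating $1$ from $j$.

*Step 3: choice of sets.* Let $k=\lfloor\log_2N\rfloor$. We claim that there are $0\le m\le k$ and $B_1,\dots,B_m\in\mathcal B$ such that
$$b:=a(B_1\cap\dots\cap B_m)\quad\text{satisfies}\quad|b|\ge c|a_1|. \tag{A.10}$$
The empty intersection is $[N]$.

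Suppose that a vector $a'$ has sum zero over every intersection of at most $k$ members of $\mathcal B$. Then it has sum zero over every intersection. Indeed, take a counterexample with the least number $m>k$ of sets. By inclusion–exclusion, all $2^m$ cells formed by these sets have nonzero sums, which is impossible because $2^m>N$.

Since $\{1\}$ is an atom of the algebra generated by $\mathcal B$, it follows that $a_1'=0$. Thus the functional $a\mapsto a_1$ is a linear combination of the functionals in (A.10). There are finitely many possible families $\mathcal B$, so the coefficients can be bounded by $C$. This proves the claim.

Under the sign condition in the proposition we can take $m=1$. Choose $j$ with $a_j\le-1/N$ and a set $B_1\in\mathcal B$ separating $1$ from $j$. Then $|a(B_1)|\ge1/N$.

*Step 4: conclusion.* If $m=0$, then $L_0=b^2$. Otherwise draw $V^1,\dots,V^m$ independently, where $V^i$ has density proportional to $w_{B_i}1\{w_{B_i}\ge c_2\delta\}$ with respect to the law of $V$. The normalizing constant is at least $c_2\delta$, so this density is at most $Cw_{B_i}/\delta$. Since $e^{-\alpha_B}\le Ne^{c_0}$, we also have $h_i:=h_{B_i}(V^i)\ge c\sqrt\delta$.

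Apply Lemma 2 to the shifted thresholds $\tau_{ij}=\tau_j(V^i)-\alpha_{B_i}(V^i)$. The number $b$ in that lemma is the one in (A.10). Put
$$\Xi=\sum_{I\subset[m]}\frac{\delta^{|I|}M_I}{\prod_{i\in I}h_i}.$$
Since $\prod_ih_i\le h$ and $h^2\ge c\delta$, part (i) gives $\Xi\ge cb^2\delta^{m+1/2}$. If $N<3\cdot2^{m-1}$, part (ii) gives $\Xi\ge cb^2\delta^m$.

On the other hand, undoing the shift shows that
$$\int_{\mathbb R^I}R_I(t-\alpha)^2\prod_{i\in I}e^{-t_i}\,dt\ \ge\ c\,M_I\prod_{i\in I}\frac{w_{B_i}(V^i)}{h_i},\qquad \alpha_i=\alpha_{B_i}(V^i).$$
The quantity $M_I$ depends only on the $V^i$ with $i\in I$. By the bound on the densities, the mean of $\Xi$ is at most $C(L_0+\dots+L_m)$.

Because $m\le k$ and $\delta$ is bounded, in all cases
$$L_0+\dots+L_k\ge c\,a_1^2\,\delta^{\kappa(N)}\quad\text{on }\Omega .$$
Under the sign condition the same holds with exponent $3/2$. Taking expectations and using (A.8) finishes the proof. □

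**Proof of (3.1).** For distinct $U_j,U_l$, the absolute difference of the logarithms is at most $2\sqrt\varepsilon+\sum_{i=1}^k\log_+(k\varepsilon W_i/W_0)$. This bound has second moment $O(\varepsilon)$.

The difference vanishes with probability at least $c$, namely when $W_0$ dominates. If the two variables have different indices $u$, it has absolute value at least $\sqrt\varepsilon$ with probability at least $c$, namely when $W_0'$ dominates. Otherwise some $W_i$ enters only one of them, and the difference has absolute value at least $1$ with probability at least $c\varepsilon$. This proves the first relation.

In Example 1,
$$\sum_Sa_S\log U_S=-\min_{1\le i\le k}\log_+(\varepsilon_iW_i/W_0).$$
Conditioning on $W_0$ shows that the minimum exceeds $x\ge0$ with probability at most $k!\,e^{-kx}\prod_i\varepsilon_i$. Its second moment is therefore $O(\varepsilon^k)$.

In Example 2, the sum over $u$ for fixed $S$ is a second difference, bounded by $\sqrt\varepsilon$. It vanishes unless $\log(bW_0')$ is within $\sqrt\varepsilon$ of $\log(W_0\vee\max_{i\in S}\varepsilon W_i)$. The sum over $S$ for fixed $u$ vanishes unless $\varepsilon W_i>W_0$ for all $1\le i\le k-1$. Since $\log W_0'$ has a bounded density, the full sum is nonzero with probability $O(\varepsilon^{k-1}\sqrt\varepsilon)$. Its second moment is $O(\varepsilon^{k+1/2})$. □

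**Proof of Theorem 1.** Apply Proposition 1 to $(G_0,\dots,G_p)$, with $G_0$ as the distinguished component and coefficients $(1,-\lambda_1,\dots,-\lambda_p)$. This gives (2.1).

For sharpness, take the example with the largest $N\le p+1$. Then $N\ge3$ and $\kappa(N)=\kappa(p+1)$. Let $U_*$ be the left side of (3.2), and let $X_1,X_2$ be the two terms on its right side. Let $X_3,\dots,X_p$ be the remaining $N-3$ variables, followed if necessary by copies of $X_1$.

All $X_j$ are at most $e^{\sqrt\varepsilon}U_*$. The ratios of their Fréchet scales tend to one, and $X_1,X_2$ have equal scales. Since $s_1=s_2>s_j$ for $j\ge3$, it follows that $G_0-\log U_*$ is constant for small $\varepsilon$.

The coefficient of $\log U_*$ in (3.1) is $\pm1$, and the coefficients sum to zero. Hence $\sigma^2_{\min}\asymp\varepsilon$ and $\sigma^2_{\rm opt}=O(\varepsilon^{\kappa(p+1)})$. The same construction from Example 2 with $k=1$ has weights $(\frac12,\frac12,0,\dots,0)$ and gives $\sigma_+^2=O(\varepsilon^{3/2})$. The reverse bounds are (2.1). □

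**Proof of Theorem 2.** A unit vector $a\in\mathbb R^p$ has a component with $a_j^2\ge1/p$. Proposition 1, with that component distinguished, gives $a^{\top}\Sigma a\ge c_pd^{\kappa(p)}$.

For sharpness, take the example with the largest $N\le p$, append $p-N$ independent components, and use (3.1). Finally, $d=0$ means that $G_j=G_l$ almost surely for some $j\ne l$. This is comonotonicity of that pair, and it makes $\Sigma$ singular. □

**Proof of Theorem 3.** Let $\lambda$ be optimal at $A_0$. The normalized risk of $\log\hat A_\lambda(s)$ is $\sigma^2(\lambda)$. It is continuous in $A$, because the law of $(G_0,\dots,G_p)$ is weakly continuous and has fixed margins. This proves the upper bound.

For the lower bound we show that, at suitable points near $A_0$, the law of the ratios can be perturbed freely subject to $p-1$ moment conditions. The bound then follows as in other models with moment constraints; compare Koshevnik and Levit [9]. Constants may now depend on the model and on the perturbation.

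*Step 1: an inversion formula.* Let $H$ be the law of $\Theta=Y/|Y|$, and put $\psi_x(\theta)=\max_j\log(x_j\theta_1/\theta_j)$. Then
$$\log\ell(x)=\int\psi_x\,dH. \tag{A.11}$$
More generally, let $H$ be any law on the open simplex with all $\log\theta_j$ integrable, and define $\ell$ by (A.11). Let $\Lambda$ be the image of $H(d\theta)\,dr/r$ under $(r,\theta)\mapsto r\theta$. For $0<x\le y$,
$$\Lambda\{z:z>x,\ z\not>y\}=\log\ell(y)-\log\ell(x). \tag{A.12}$$
In particular, $\ell$ determines $H$.

For a measure $\mu$ on $(0,\infty]^p$, restrict $\mu^{\otimes m}/m!$ to the tuples whose componentwise minimum is finite and in which every member is strictly smallest in some coordinate. Let $\mu^{[m]}$ be the image of this restriction under the componentwise minimum.

Consider a Poisson process with intensity $\mu$ whose coordinate minima are finite and uniquely attained. Let $W$ be its componentwise minimum and $K\le p$ the number of points contributing to it. The Mecke equation gives, as in Dombry and Éyi-Minko [4],
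$$P(W\in dy,\ K=m)=e^{-\mu\{z\not>y\}}\mu^{[m]}(dy). \tag{A.13}$$

For a box $B=(x,y]$ in $(0,\infty)^p$, put $\Delta_B\phi=\sum_{I\subset[p]}(-1)^{|I|}\phi(y_I,x_{I^c})$. Apply (A.13) to $q\Lambda$ restricted to $\{z>x\}$, where $q>0$. By (A.12), $P(W>y)=\{\ell(x)/\ell(y)\}^q$ for $y\ge x$. Hence
$$\Delta_B(\ell^{-q})=\sum_{m=1}^pq^m\int_B\ell^{-q}\,d\Lambda^{[m]}. \tag{A.14}$$
Both sides are entire in $q$, so (A.14) also holds at $q=-1$.

Now let $\ell$ belong to an extreme value distribution with exponent measure $\nu$, so that $\ell(y)=\nu\{z\not>y\}$, and put $T=\ell(Y)$. We have $-\Delta_B\ell=\nu(B)$. Also, $1/\ell$ is the survival function of the measure $\int_0^\infty\operatorname{Law}(Y/t)\,dt$. Taking $q=-1$ and $q=1$ in (A.14) therefore gives, on $(0,\infty)^p$,
$$\sum_m(-1)^{m-1}\Lambda^{[m]}=\ell^{-1}\nu,\qquad\sum_m\Lambda^{[m]}=E(T\mid\Theta)\,\Lambda\le p\Lambda. \tag{A.15}$$
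To see the last inequality, apply (A.13) to $t\nu$. The minimum then has the law of $Y/t$, which has the same ratios as $Y$. Thus $E\{\phi(\Theta)t^Ke^{-(t-1)T}\}=E\phi(\Theta)$ for bounded $\phi$. Differentiating at $t=1$ gives $E(T\mid\Theta)=E(K\mid\Theta)\le p$.

*Step 2: a nearby model.* Let $Y$ have dependence function $A_0$, with corresponding $\ell_0$ and $T=\ell_0(Y)$. For $0<\alpha<1$, consider the logistic-type transform $\ell_\alpha(y)=\ell_0(y^{1/\alpha})^\alpha$; compare Tawn [15]. Its exponent measure is
$$\nu_\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\operatorname{Law}\{(Y/t)^\alpha\}\,t^{-\alpha-1}dt,$$
which is carried by $(0,\infty)^p$. By (A.11) and uniqueness, $H_\alpha$ is the law of $Y^\alpha/|Y^\alpha|$.

Since $\ell_\alpha\{(Y/t)^\alpha\}=(T/t)^\alpha$, the measure $\ell_\alpha^{-1}\nu_\alpha$ has density $E(T^{-\alpha}\mid\Theta)/\Gamma(1-\alpha)$ with respect to $\Lambda_\alpha$, on the ray through $Y^\alpha$. Jensen's inequality gives
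$$\ell_\alpha^{-1}\nu_\alpha\ge\frac{p^{-\alpha}}{\Gamma(1-\alpha)}\,\Lambda_\alpha. \tag{A.16}$$

*Step 3: perturbation.* Let $\mathcal V\subset L^2(H_\alpha)$ be spanned by the constants and the functions $\log(\theta_j/\theta_1)$. Take a bounded $g\perp\mathcal V$. We claim that, for small $|\varepsilon|$, the law $H'=(1+\varepsilon g)H_\alpha$ is the law of $\Theta$ under an extreme value distribution.

Define $\ell'$ and $\Lambda'$ from $H'$. Orthogonality gives $\ell'=1$ at the coordinate unit vectors. Since $\psi_x$ has variance at most $2\pi^2/3$ under $H_\alpha$, we have $|\log\ell'-\log\ell_\alpha|\le C|\varepsilon|$ uniformly. Put
$$\nu'=\ell'\sum_m(-1)^{m-1}\Lambda'^{[m]}.$$
The measure $\Lambda'^{[m]}$ lies between $(1\pm|\varepsilon|\,\|g\|_\infty)^m\Lambda_\alpha^{[m]}$. By (A.15) and (A.16), $0\le\nu'\le C\nu_\alpha$ for small $|\varepsilon|$. Moreover, $\nu'$ is homogeneous of degree one.

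It remains to show that $\phi(x)=\ell'(x)-\nu'\{z\not>x\}$ vanishes. By (A.14), $\Delta_B\phi=0$ for every box. Fix $j$ and $0<x_j<y_j$. By (A.12) and $\nu'\le C\nu_\alpha$, the increment of $\phi$ from $x_j$ to $y_j$ is bounded in absolute value by a multiple of the corresponding increment of $\ell_\alpha$, uniformly in the other coordinates. The latter increment tends to zero when another coordinate tends to infinity, because $\nu_\alpha$ is carried by $(0,\infty)^p$.

Letting $y_l\to\infty$ for all $l\ne j$ in $\Delta_B\phi=0$ now shows that $\phi$ does not depend on its $j$th argument. So $\phi$ is constant and homogeneous of degree one, hence zero. Thus $\nu'$ is an exponent measure with unit margins, and by uniqueness its law of $\Theta$ is $H'$.

*Step 4: the information bound.* Given $r>0$, take $\alpha$ so close to one that $\|A_\alpha-A_0\|_\infty<r/2$. For $|\varepsilon|\le\varepsilon_0$, with $\varepsilon_0$ small, the models of Step 3 lie within $r$ of $A_0$. In these models
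$$\log A(s)=\log A_\alpha(s)+\varepsilon\int\psi_sg\,dH_\alpha,$$
and one observation of $\Theta$ has Fisher information $I(\varepsilon)=\int g^2(1+\varepsilon g)^{-1}dH_\alpha$.

The van Trees inequality [7] bounds the maximal quadratic risk for $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$ below by $\{n\sup I(\varepsilon)+\pi^2/\varepsilon_0^2\}^{-1}$. Let $n\to\infty$ and then $\varepsilon_0\downarrow0$. The lower limit in the theorem is then at least
$$\Big(\int\psi_sg\,dH_\alpha\Big)^2\Big/\int g^2\,dH_\alpha .$$

Since $\mathcal V$ is finite-dimensional, bounded functions are dense in $\mathcal V^\perp$. The supremum over $g$ is therefore the squared distance from $\psi_s$ to $\mathcal V$. In terms of $Y$, this is the squared $L^2$ distance from $\max_j\{\log s_j+\alpha\log(Y_1/Y_j)\}$ to the span of the constants and the variables $\log(Y_j/Y_1)$. That span does not depend on $\alpha$, so the squared distance tends to $\sigma^2_{\rm opt}$ as $\alpha\uparrow1$. □
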